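# The minimax rate for the weights of semiparametric model averaging with multiple categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semiparametric model averaging prediction (SMAP) combines $p$ varying coefficient multinomial logistic models, each fitted with $K$ splines per coefficient, using weights chosen on the same $n$ observations. Li, Lv, Wan and Liao (2022) bounded the distance between these weights and the risk-minimizing weights by $O_p(Kp^2n^{-1/2+\delta})$. We determine its worst-case order. Suppose that the covariates are bounded and locally sub-Gaussian, that the information matrices and the Gram matrix of the candidates are nondegenerate, and that $K(p+\log n)/n$ is below a small constant. If at most $k$ candidates have positive population weight, the mean squared error of the SMAP weights is at most a constant times
$$\frac{k\log(ep/k)}{n}+\min\Big\{k\Big(\frac{pK}{n}\Big)^2,\ \frac{pK}{n}\Big\}.$$
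For $k\ge\min(3,p)$, and with no smoothness imposed on the true class probabilities, no estimator has a better worst-case rate. We also sharpen the earlier bound using only one of its assumptions.

**Keywords:** Minimax lower bound, Model averaging, Model misspecification, Multinomial logit, Varying coefficient model.

## 1 Introduction

Prediction problems often come with several plausible models and no reason to trust any one of them. Model averaging assigns a weight to each. Much of its theory concerns asymptotic optimality, meaning that the estimated weights predict about as well as the best infeasible ones (Hansen, 2007; Zhang et al., 2016; Fang et al., 2022; Yu et al., 2025). Since the weights are also reported as measures of model importance, their own accuracy matters (Liao et al., 2019).

For categorical responses, Li et al. (2022) proposed SMAP, in which each covariate serves in turn as the index of a varying coefficient multinomial logistic model. Their Theorem 1 gives a local minimizer $\hat w$ of the weight criterion with
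$$\|\hat w-w^0\|=O_p(Kp^2n^{-1/2+\delta}),\tag{1}$$
where $w^0$ minimizes the risk. It assumes that $w^0$ is interior to the simplex and that the minimal risk satisfies $\psi_n^{1/2}=o(Kp^{3/2}n^\delta)$. They note that (1) may not be optimal. Under persistent misspecification, $\psi_n\asymp n$, this assumption forces the bound in (1) to diverge, although the simplex has diameter $\sqrt2$.

Sharper results exist for related problems. Tsybakov (2003) found the optimal rates for aggregating fixed predictors, and Bellec (2018) treated affine estimators fitted on the same sample. Peng (2026) proved that, for affine estimators with homoscedastic sub-Gaussian errors, the Mallows criterion attains the convex aggregation rate of fixed predictors. Yu et al. (2026) obtained finite-sample risk bounds for averaging penalized M-estimators. The closest work on weights is Wan et al. (2025), who gave nonasymptotic bounds for cross-validated weights and a minimax lower bound under quadratic loss. Their target is defined through the pseudo-true models, whereas $w^0$ also reflects the fitting of the candidates. To our knowledge, its minimax rate was not known.

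This paper makes three contributions. Firstly, under Conditions 1–4 below, we bound the error of the SMAP weights without restricting $\psi_n$ or requiring an interior optimum. The bound adapts to sparsity and yields consistency when $pK=o(n)$ and the candidates are well separated. Secondly, we prove a matching lower bound over all estimators. It includes a term caused by reusing the sample, which no penalty or cross-validation scheme can remove uniformly. Thirdly, since our tail condition is stronger than that of Li et al. (2022), we separately improve (1) under a subset of their assumptions.

Section 2 presents the procedure and the results, and Section 3 discusses their scope. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Varying coefficient multinomial logit model

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)^T\in[-1,1]^p$, $p\ge2$, and $Y\in\{1,\dots,J\}$ with $J\ge2$ fixed. Let $\mathbf y\in\mathbb R^J$ be the indicator vector of $Y$, let $\pi=E(\mathbf y\mid X)$, and let $\mathbb P_n$ denote the sample average. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^J$ and $\|\cdot\|$ for other Euclidean and operator norms.

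Let $B=(B_1,\dots,B_K)^T$ be the B-splines of fixed order $q\ge2$ on $[-1,1]$, normalized to sum to one, with $N\ge1$ equally spaced interior knots. Thus $K=N+q$. Put $Z_s=(1,X_{-s}^T)^T\in\mathbb R^p$. For $\gamma=(\gamma_1,\dots,\gamma_K)$, with blocks $\gamma_l\in\mathbb R^{(J-1)\times p}$ regarded as vectors, define the matrix $\Phi_s=\Phi_s(X)$ by
$$\Phi_s\gamma=\begin{pmatrix}\sum_l B_l(X_s)\gamma_lZ_s\\0\end{pmatrix}\in\mathbb R^J .$$
The $s$th candidate has class probabilities $\sigma(\Phi_s\gamma)$, where $\sigma_j(\mu)=e^{\mu_j}/\sum_ie^{\mu_i}$. Let $\hat\gamma_s$ be its maximum likelihood estimator, set to zero if there is no unique maximizer. Let $\gamma_s^*$ maximize the expected log-likelihood. Write
$$\hat f_s=\sigma(\Phi_s\hat\gamma_s),\quad f_s=\sigma(\Phi_s\gamma_s^*),\quad V_s=\operatorname{diag}(f_s)-f_sf_s^T,\quad H_s=E\,\Phi_s^TV_s\Phi_s .$$
For $u\in\mathbb R^p$, set $\hat f_u=\sum_su_s\hat f_s$ and $f_u=\sum_su_sf_s$.

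On the simplex $\mathcal W=\{w\in[0,1]^p:\sum_sw_s=1\}$, the SMAP weights and their target are
$$\hat w\in\arg\min_{\mathcal W}\mathbb P_n|\mathbf y-\hat f_w|^2,\qquad w^0\in\arg\min_{\mathcal W}R(w),\qquad R(w)=nE\,\mathbb P_n|\pi-\hat f_w|^2 .$$
These are the definitions of Li et al. (2022), and our results hold for any choice of minimizers. Let $\psi_n=R(w^0)$. The population weight vector $w^*$ minimizes $Q(w)=E|\mathbf y-f_w|^2$ over $\mathcal W$. Throughout,
$$a=pK/n .$$

We use the following conditions, with constants $A\ge1$ and $\kappa>0$.

**Condition 1.** *For every $s$, knot interval $I$ and unit vector $v$, $E[1(X_s\in I)\exp\{(v^TZ_s)^2/A\}]\le A/K$.*

**Condition 2.** *For every $s$, $\gamma_s^*$ exists and $\lambda_{\min}(H_s)\ge1/(AK)$.*

**Condition 3.** *$E|f_u|^2\ge\kappa\|u\|^2$ whenever $\sum_su_s=0$.*

**Condition 4.** *$K(p+\log n)\le c_0n$, for a sufficiently small $c_0>0$ depending only on $(J,q,A)$.*

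Condition 1 holds if each index has a bounded density and the other covariates are uniformly sub-Gaussian given the index. For fixed $p$, bounded marginal densities suffice. Conditions 2 and 3 are population counterparts of the lower eigenvalue conditions of Li et al. (2022). The former concerns only the point $\gamma_s^*$, and the latter makes $w^*$ unique. Condition 4 asks for a large multiple of $p+\log n$ observations per knot interval. No candidate needs to be correct.

**Theorem 1.** *Let Conditions 1–4 hold, and suppose that $w^*$ has at most $k$ nonzero entries, $1\le k\le p$. Then*
$$\kappa E\|\hat w-w^0\|^2+\frac{E\{R(\hat w)-\psi_n\}}n\le C\left[\frac{k\log(ep/k)}{\kappa n}+\min\Big\{\frac{ka^2}{\kappa},\,a\Big\}\right],\tag{2}$$
*where $C$ depends only on $(J,q,A)$.*

The choice $k=p$ is always allowed. For fixed $\kappa$ it gives the following rates.

| Size of a candidate | Bound on $\lVert\hat w-w^0\rVert$ |
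|---|---|
| $pK\le\sqrt n$ | $\sqrt{p/n}$ |
| $\sqrt n\le pK\le n/p$ | $p^{3/2}K/n$ |
| $pK\ge n/p$ | $\sqrt{pK/n}$ |

**Remark 1.** With $p$ and $\kappa$ fixed, the weights are root-$n$ consistent whenever $K=O(\sqrt n)$. Theorem 1 also gives $R(\hat w)/\psi_n\to1$ in probability when the right side of (2) is $o(\psi_n/n)$. For fixed $\kappa$, this covers $\psi_n\asymp n$ and $pK=o(n)$.

### 2.2 Optimality and comparison with the earlier rate

Let $\mathcal P_k(A,\kappa)$ be the set of distributions that satisfy Conditions 1–3 and whose $w^*$ has at most $k$ nonzero entries.

**Theorem 2.** *There are positive constants $A_0,\kappa_0,c_1,c$, depending only on $(J,q)$, with the following property. If $A\ge A_0$, $\kappa\le\kappa_0$, $K(p+\log n)\le c_1n$ and $\min(3,p)\le k\le p$, then*
$$\inf_{\tilde w}\ \sup_{\mathsf P\in\mathcal P_k(A,\kappa)}E_{\mathsf P}\|\tilde w-w^0(\mathsf P)\|^2\ \ge\ c\left[\frac{k\log(ep/k)}n+\min\{ka^2,a\}\right],\tag{3}$$
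*where the infimum is over all estimators.*

For fixed $A\ge A_0$ and $\kappa\le\kappa_0$, and small $K(p+\log n)/n$, the two theorems match up to constants. SMAP therefore attains the minimax rate without knowing $k$. In this range, uniformly consistent estimation of $w^0$ is possible if and only if $pK=o(n)$.

**Remark 2.** The second term in (3) comes from the covariance between responses and fitted values (Efron, 2004). This covariance is of order $a$ and depends on the conditional variance of $\mathbf y$. A sample cannot distinguish label noise from rapid oscillation of $\pi$, a fact used by Antos et al. (1999) and Barber (2020). We construct distributions for which this ambiguity affects different candidates differently, and so moves $w^0$.

The last result does not use Conditions 1–4. It holds for any covariate distribution and any $K$ fixed basis functions.

**Theorem 3.** *Let $\hat G=(\mathbb P_n\hat f_s^T\hat f_t)_{s,t}$. If $\Pr\{\lambda_{\min}(\hat G)\ge c\}\to1$ for some $c>0$, then*
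$$\|\hat w-w^0\|=O_p\big(\sqrt{\psi_n/n}+p\sqrt{K/n}\big).$$

The hypothesis is the first half of Condition 3 of Li et al. (2022). Under their restriction on $\psi_n$, the conclusion is $o_p(Kp^{3/2}n^{-1/2+\delta})$. Thus Theorem 3 strictly improves (1), without their Hessian, moment, upper eigenvalue or interiority assumptions.

## 3 Conclusion and discussion

We have found the minimax rate for estimating the risk-minimizing SMAP weights and shown that the original unpenalized criterion attains it. The rate has a sampling term and a term due to fitting and weighting on the same data.

The results have three limits. Theorem 1 permits $\kappa\to0$, as is natural when many candidates are similar, but we prove optimality only for fixed $\kappa$. The second term of the lower bound uses rough class probabilities, so a bias correction might improve the rate if $\pi$ is known to be smooth. Finally, our analysis does not cover the AdaBoost version of SMAP.

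## Appendix

Constants $c,C$ may change from line to line. In A.1 and A.2 they depend only on $(J,q,A)$.

### A.1 Preliminary lemmas

Fix $s$ and suppress it. Let $\chi_m$ indicate that $X_s$ lies in the $m$th knot interval. Only the blocks $\gamma_{[m]}=(\gamma_m,\dots,\gamma_{m+q-1})$ act there, so $\chi_m\Phi\gamma=\Psi_m\gamma_{[m]}$ for a matrix $\Psi_m$ with at most $Cp$ columns. Define the block norms
$$\|x\|_{(r)}=\Big(K^{-1}\sum_l\|x_l\|^r\Big)^{1/r},\qquad\|x\|_{(\infty)}=\max_l\|x_l\| .$$

Call $U$ *regular* if $E\chi_m|U|^r\le K^{-1}(C\sqrt r)^r$ for all $m$ and $r\ge1$. By Condition 1, bounded variables are regular. So is $\Phi\gamma$ when $\|\gamma\|_{(\infty)}\le C$, since on each knot interval it is bounded by at most $q(J-1)$ terms $|v^TZ|$ with $\|v\|\le C$. Summing over $m$ shows that regular variables are sub-Gaussian.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $T\ge1$ and $E|U|^r\le b(Cr)^rT^{r-2}$ for all integers $r\ge2$, then with probability at least $1-2e^{-t}$,
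$$|(\mathbb P_n-E)U|\le C(\sqrt{bt/n}+Tt/n).\tag{4}$$

**Lemma 1.** *Let $U\in\mathbb R^J$ be regular. Let $W$ be a symmetric $J\times J$ random matrix such that $\|W\|$ is regular and at most $T\ge1$. Put $a_t=K(p+t)/n$. Each of the bounds*
$$K\|(\mathbb P_n-E)\Psi_m^TU\|\le C(\sqrt{a_t}+a_t),\qquad K\|(\mathbb P_n-E)\Psi_m^TW\Psi_m\|\le C(\sqrt{a_t}+Ta_t)$$
*holds with probability at least $1-2e^{-t}$. The left sides have $L^{6p}$ norms at most $C\sqrt a$ and $C(\sqrt a+Ta)$, respectively.*

*Proof.* For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$E|U^T\Psi_mv|^r\le K^{-1}(Cr)^r,$$
$$E|v^T\Psi_m^TW\Psi_mv|^r\le T^{r-2}(E\chi_m\|W\|^4)^{1/2}(E|\Psi_mv|^{4r})^{1/2}\le K^{-1}(Cr)^rT^{r-2}.$$
Apply (4) on a $1/4$-net of the unit sphere with at most $e^{Cp}$ points. Integrating the tails gives the moment bounds. ∎

Let $S=\mathbb P_n\Phi^T(\mathbf y-f)$, which has mean zero, and let $\Delta=\hat\gamma-\gamma^*$. Put $\phi(z)=z\min(1,z)$ and
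$$\operatorname{rem}(\eta)=\sigma(\Phi\gamma^*+\eta)-f-V\eta .$$
The derivatives of $\sigma$ are bounded, so $|\operatorname{rem}(\eta)|\le C\phi(|\eta|)$.

**Lemma 2.** *For $1\le r\le\infty$, $\|H^{-1}x\|_{(r)}\le CK\|x\|_{(r)}$. Moreover, let $\theta>0$ be sufficiently small, and let $c_0$ be small in terms of $\theta$. On an event $\mathcal E$ of probability at least $1-Cn^{-6}$, every candidate has a unique likelihood maximizer, and*
$$\|\Delta\|_{(r)}\le CK\|S\|_{(r)},\qquad\|\Delta-H^{-1}S\|_{(2)}\le C\theta\|\Delta\|_{(2)},\tag{5}$$
$$\mathbb P_n|\Phi\Delta|^2\le C\|\Delta\|_{(2)}^2,\qquad\mathbb P_n\phi(|\Phi\Delta|)^2\le C\theta^2\|\Delta\|_{(2)}^2.\tag{6}$$
*The constants $C$ do not depend on $\theta$.*

*Proof.* The first claim follows the band matrix argument of Demko et al. (1984), used for splines by Huang (2003). The matrix $KH$ has block bandwidth $q-1$ and spectrum in $[c,C]$. In the series $(KH)^{-1}=C^{-1}\sum_{i\ge0}(I-KH/C)^i$, the $i$th term has bandwidth $i(q-1)$ and norm at most $(1-c/C)^i$. Hence the $(l,l')$ block of $(KH)^{-1}$ has norm at most $Ce^{-c|l-l'|}$. Young's convolution inequality proves the claim.

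There are at most $n$ pairs $(s,m)$. By Lemma 1 with $t=7\log n$, outside probability $Cn^{-6}$ we have, for all these pairs,
$$K\|S\|_{(\infty)}\le\theta^2,\qquad K\|(\mathbb P_n-E)\Psi_m^TW\Psi_m\|\le\theta\quad(W=I,V).\tag{7}$$
In particular, $K\|\mathbb P_n\Psi_m^T\Psi_m\|\le C$.

The function $\phi_\theta(z)=z\min(1,\theta z)$ is 2-Lipschitz, and $KE\phi_\theta(|\Psi_mv|)^2\le C\theta^2$ for unit $v$. Apply (4) on a $\theta$-net with at most $(3/\theta)^{Cp}$ points. For small $c_0$, this gives $K\mathbb P_n\phi_\theta(|\Psi_mv|)^2\le C\theta^2$ on the net, for all $(s,m)$, outside probability $Cn^{-6}$. Minkowski's inequality and the bound on $\mathbb P_n\Psi_m^T\Psi_m$ extend this to the sphere. Since $\phi(\lambda z)\le\lambda\phi_\theta(z)$ for $0\le\lambda\le\theta$,
$$K\mathbb P_n\phi(|\Psi_mv|)^2\le C\theta^2\|v\|^2\qquad(\|v\|\le\theta).\tag{8}$$
Let $\mathcal E$ be the event that (7) and (8) hold.

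The score equation at $\gamma^*+x$ is $S=Hx+F(x)$, where
$$F(x)=\{(\mathbb P_n-E)\Phi^TV\Phi\}x+\mathbb P_n\Phi^T\operatorname{rem}(\Phi x).$$
Suppose that $\|x\|_{(\infty)}\le\theta/q$. By (7), (8) and Cauchy–Schwarz, the contribution of the $m$th interval to $F(x)$ has norm at most $C\theta\|x_{[m]}\|/K$. It occupies $q$ blocks, so $\|H^{-1}F(x)\|_{(r)}\le C\theta\|x\|_{(r)}$ for every $r$.

The continuous map $x\mapsto H^{-1}\{S-F(x)\}$ therefore sends this ball into the ball of radius $C\theta^2\le\theta/q$. By Brouwer's theorem it has a fixed point. Also, (7) makes $\mathbb P_n\Phi^TV\Phi$ positive definite, so the design has full rank and the log-likelihood is strictly concave. The fixed point is thus $\Delta$, and (5) follows. Summing (7) and (8) over $m$ gives (6). ∎

Define
$$G_{st}=Ef_s^Tf_t,\qquad b_s=E\mathbf y^Tf_s,\qquad\hat b_s=\mathbb P_n\mathbf y^T\hat f_s,\qquad\tilde b_s=\mathbb P_n\pi^T\hat f_s .$$

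**Lemma 3.** *Each of $\hat G_{st}-G_{st}$, $\hat b_s-b_s$ and $\tilde b_s-b_s$ is the sample mean of a centered function with sub-Gaussian norm at most $C$, plus a remainder. Let $\varrho$ be the maximum of all the absolute remainders and of the quantities $\mathbb P_n|\hat f_s-f_s|^2$. Then $E\varrho^2\le Ca^2$.*

*Proof.* We use the projection argument of series estimation (Newey, 1994); see Cattaneo et al. (2019) for the bias that arises with many regressors. Fix an admissible $\theta$. Jensen's inequality gives $\|S\|_{(4)}\le\|S\|_{(6p)}$. Hence Lemma 1 and (5) yield
$$\big\|1_{\mathcal E}\|\Delta\|_{(4)}\big\|_{L^{6p}}\le C\sqrt a.\tag{9}$$
By (6), $1_{\mathcal E}\mathbb P_n|\hat f-f|^2$ has $L^{2p}$ norm at most $Ca$.

Let $g$ be a fixed function of $(X,Y)$ with $|g|\le1$. Put $\alpha=H^{-1}E\Phi^TVg$ and $U=g-\Phi\alpha$. Since $\|E\Phi^TVg\|_{(\infty)}\le C/K$, Lemma 2 gives $\|\alpha\|_{(\infty)}\le C$. Thus $\Phi\alpha$ and $U$ are regular, and $E\Phi^TVU=0$. On $\mathcal E$, the score equation gives
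$$\mathbb P_ng^T(\hat f-f)=\mathbb P_n(\Phi\alpha)^T(\mathbf y-f)+(\mathbb P_n\Phi^TVU)^T\Delta+\mathbb P_nU^T\operatorname{rem}(\Phi\Delta).\tag{10}$$
The first term is the mean of a centered sub-Gaussian function. The second is at most $K\|\mathbb P_n\Phi^TVU\|_{(2)}\|\Delta\|_{(2)}$ in absolute value. On $\mathcal E$, its $L^{2p}$ norm is at most $Ca$ by Lemma 1 and (9).

For the third term, choose $T=C\sqrt{\log(e/a)}\ge1$ so that $\Pr(|U|>T)\le a^2$. Let $M_m=K\|\mathbb P_n\min(|U|,T)\Psi_m^T\Psi_m\|$. Using both $\phi(z)\le z^2$ and $\phi(z)\le z$, we bound this term by
$$C\Big(K^{-1}\sum_mM_m^2\Big)^{1/2}\|\Delta\|_{(4)}^2+C\{\mathbb P_n(|U|-T)_+^2\}^{1/2}\|\Delta\|_{(2)}.$$
Lemma 1 gives $\|M_m\|_{L^{6p}}\le C(1+Ta)\le C$. By Cauchy–Schwarz, $E(|U|-T)_+^{2r}\le a(Cr)^r$, so (4) gives $\|\mathbb P_n(|U|-T)_+^2\|_{L^{6p}}\le Ca$. Hölder's inequality and (9) now bound the $L^{2p}$ norm of the third term on $\mathcal E$ by $Ca$.

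Apply (10) with $g=\mathbf y,\pi,f_t$. The only further term in $\hat G_{st}$ is $\mathbb P_n(\hat f_s-f_s)^T(\hat f_t-f_t)$, which is controlled by Cauchy–Schwarz. Since $\varrho$ is a maximum of at most $3p^2$ terms,
$$E\varrho^21_{\mathcal E}\le(3p^2)^{1/p}Ca^2\le Ca^2 .$$
Each term has a bounded fourth moment, so $E\varrho^21_{\mathcal E^c}\le C(p^2n^{-6})^{1/2}\le Ca^2$. ∎

### A.2 Proof of Theorem 1

For $w\in\mathcal W$, put $u=w-w^*$ and $\mathcal D(w)=Q(w)-Q(w^*)$. The negative part of $u$ is supported on at most $k$ coordinates, and $u^T(Gw^*-b)\ge0$. Therefore
$$\mathcal D(w)=u^TGu+2u^T(Gw^*-b)\ge\kappa\|u\|^2,\qquad\|u\|_1\le2\min\{1,\sqrt k\|u\|\}.\tag{11}$$

*Step 1: the target.* Up to a constant, $R(w)/n=w^T(E\hat G)w-2w^TE\tilde b$. Lemma 3 gives
$$\max_{s,t}|E\hat G_{st}-G_{st}|+\max_s|E\tilde b_s-b_s|\le Ca.\tag{12}$$
Hence $R/n-Q$ is $Ca$-Lipschitz on $\mathcal W$ in the $\ell_1$ norm, and $\mathcal D(w^0)\le Ca\|w^0-w^*\|_1$. By (11),
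$$\kappa\|w^0-w^*\|^2\le\mathcal D(w^0)\le C\min\{ka^2/\kappa,\ a\}.\tag{13}$$

*Step 2: empirical curvature.* We use Theorem 14.1 of Wainwright (2019). For a star-shaped class bounded by one, with critical radius $\delta_n$, and any $t\ge\delta_n$, it gives $\mathbb P_ng^2\ge\frac12Eg^2-\frac12t^2$ for all $g$ in the class, outside probability $Ce^{-cnt^2}$.

Each coordinate of $\{f_u:\|u\|_1\le1\}$ is such a class. It lies in a $p$-dimensional space, so its local Rademacher complexity at radius $\delta$ is at most $\delta\sqrt{p/n}$, and $\delta_n=\sqrt{p/n}$ is admissible. Thus there is $\varrho'\ge0$ with $E\varrho'^2\le C(p/n)^2$ such that $\mathbb P_n|f_u|^2\ge\frac12u^TGu-\varrho'\|u\|_1^2$ for all $u$. It follows that
$$u^T\hat Gu\ge\tfrac12\mathbb P_n|f_u|^2-\varrho\|u\|_1^2\ge\tfrac14u^TGu-(\varrho+\varrho')\|u\|_1^2.\tag{14}$$

*Step 3: the estimator.* Now take $u=\hat w-w^*$. Optimality gives $u^T(\hat G\hat w-\hat b)\le0$. By Lemma 3,
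$$u^T\hat Gu+u^T(Gw^*-b)\le u^T\{\hat b-b-(\hat G-G)w^*\}\le u^T\Xi+2\varrho\|u\|_1,$$
where each $\sqrt n\,\Xi_s$ has sub-Gaussian norm at most $C$.

Choose $z=C\sqrt{\log(ep/k)/n}$ so that $E\sum_s(|\Xi_s|-z)_+^2\le Ck/n$. By (11),
$$u^T\Xi\le z\|u\|_1+\|u\|\Big\{\sum_s(|\Xi_s|-z)_+^2\Big\}^{1/2}\le\Lambda\|u\|,$$
for a random variable $\Lambda$ with $E\Lambda^2\le Ck\log(ep/k)/n$. Together with (14), this gives
$$\mathcal D(\hat w)\le4\Lambda\|u\|+16(\varrho+\varrho')\|u\|_1 .$$
Solving with (11), we obtain
$$\mathcal D(\hat w)\le C\Lambda^2/\kappa+C\min\{k(\varrho+\varrho')^2/\kappa,\ \varrho+\varrho'\}.$$
So $E\mathcal D(\hat w)$ is bounded by the right side of (2). With (11) and (13), this proves the bound on the weights.

Finally, the Lipschitz property in Step 1 gives
$$\{R(\hat w)-\psi_n\}/n\le\mathcal D(\hat w)+Ca(\|\hat w-w^*\|_1+\|w^0-w^*\|_1).$$
By (11), $a\|w-w^*\|_1\le\mathcal D(w)+2\min\{ka^2/\kappa,a\}$ for every $w\in\mathcal W$. The risk bound follows. ∎

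### A.3 Proof of Theorem 2

Write $r_1=k\log(ep/k)/n$ and $r_2=\min(ka^2,a)$. We prove a lower bound $cr_1$ when $r_2/r_1$ is below a small constant, and a lower bound $cr_2$ in all cases. Together these give (3). Constants depend on $(J,q)$ and, unless stated otherwise, on a number $\epsilon\in(0,1/24]$. Step 3 fixes $\epsilon$ in terms of $(J,q)$.

*Step 1: a family of distributions.* Let $h(x)=x^2$ if $q\ge3$. If $q=2$, let $h(x)=\max(|x|,x_0)$, where $x_0\le1/3$ is the smallest nonnegative knot. Then $h$ is an even spline with values in $[0,1]$. It is nondecreasing in $|x|$ and has slope at least $2/3$ on $[1/3,1]$.

Let $g_0$ be the uniform density on $I_\epsilon=\{x:\big||x|-2/3\big|\le\epsilon\}$. On $[-1,1]$ define the densities
$$\nu=(1-\epsilon)g_0+\epsilon/2,\qquad\nu_\lambda\propto\nu e^{\lambda h}\quad(0\le\lambda\le1),$$
so that $\nu/e\le\nu_\lambda\le e\nu$. We consider distributions with a latent variable $L\in\{0,1\}$ and the following properties.

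- $Y$ is uniform and independent of $L$, and $\Pr(L=0)\ge1/2$.
- Given $(L,Y)$, the coordinates of $X$ are independent with even densities. These densities are at least $\nu/(2e)$ when $L=0$. Their second moments are bounded below by a constant free of $\epsilon$.
- Given $Y$ alone, $X_s$ has density $\nu_{\lambda_s}$ if $Y=1$ and $\nu$ otherwise, where $c\le\lambda_s\le1$.

Condition 1 follows from Hoeffding's lemma, conditionally on $(L,Y,X_s)$, and the bounded density of $X_s$.

The log-odds of $E(\mathbf y\mid X_s)$ are splines in $X_s$, bounded by one. At these log-odds and zero slopes, the expected scores of the slopes vanish by symmetry. Hence
$$f_s=E(\mathbf y\mid X_s)=J^{-1}\mathbf 1+\zeta_s\mathbf d,\qquad\zeta_s=\zeta(X_s;\lambda_s),\qquad\zeta(\cdot\,;\lambda)=\frac{\nu_\lambda}{\nu_\lambda+(J-1)\nu}-\frac1J,$$
where $\mathbf d=(1,-\frac1{J-1},\dots,-\frac1{J-1})^T$.

Put $\Gamma(g)=\int BB^Tg$. The entries of $f_s$ are bounded away from zero, and products of distinct entries of $Z_s$ have conditional mean zero. So, after reordering coordinates,
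$$H_s\asymp I_{(J-1)p}\otimes\Gamma(\nu)\tag{15}$$
in the positive semidefinite order, with constants free of $\epsilon$. The stability of B-splines, $\int(B^Tv)^2\asymp\|v\|^2/K$ (de Boor, 2001), now gives Condition 2.

Let $D=1(Y=1)-1/J$, $\bar\zeta_s=E(\zeta_s\mid L,Y)$ and $v_s=E(\zeta_s-\bar\zeta_s)^2$. Since $\zeta(\cdot\,;\lambda)$ has slope at least $c\lambda$ on $[1/3,1]$, we have $v_s\ge c\lambda_s^2$. For $\sum_su_s=0$,
$$u^TGu=|\mathbf d|^2\Big\{E\Big(\sum_su_s\bar\zeta_s\Big)^2+\sum_sv_su_s^2\Big\},\tag{16}$$
which gives Condition 3. We choose $A_0$ and $\kappa_0$ so that Conditions 2 and 3 hold with a factor of two to spare.

Up to a constant, $Q(w)=|\mathbf d|^2E(D-\sum_sw_s\zeta_s)^2$. Since $\zeta_s=E(D\mid X_s)$, its gradient is $2|\mathbf d|^2\nabla(w)$, where
$$\nabla_s(w)=\sum_tw_tE\bar\zeta_s\bar\zeta_t+w_sv_s-E\zeta_s^2.\tag{17}$$

*Step 2: the term $r_1$.* Take $L\equiv0$. Then $\bar\zeta_s=\beta_sD$, where $\beta_s=\beta(\lambda_s)$ and
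$$\beta(\lambda)=\frac{J-1}J\int\frac{(\nu_\lambda/\nu-1)^2}{\nu_\lambda/\nu+J-1}\,\nu .$$
Here $\beta(0)=\beta'(0)=0$, $\beta''(0)=2(J-1)J^{-2}\operatorname{var}_\nu(h)\ge c$ and $|\beta'''|\le C$. Hence, for some constant $\beta_0\le1/64$, $\beta$ has a $C$-Lipschitz inverse from $[\beta_0,8\beta_0]$ into $[c,1]$. Formula (17) becomes
$$\nabla_s(w)=-E(D^2)\,\beta_s\Big\{1-\sum_tw_t\beta_t-w_s(1-\beta_s)\Big\}.$$

We can realize any $w\in\mathcal W$ with $\max_sw_s\le3/4$ as $w^*$. For $t\in[0,1/8]$ and $x\in[0,3/4]$, let $z(t,x)$ be the positive root of $z(1-t-x+xz)=\beta_0$. It lies in $[\beta_0,8\beta_0]$, and implicit differentiation shows that it is 1-Lipschitz in $x$. The continuous map $t\mapsto\sum_sw_sz(t,w_s)$ has a fixed point $t\in[0,1/8]$. With $\beta_s=z(t,w_s)$, all entries of $\nabla(w)$ are equal, so $w^*=w$.

Call this distribution $\mathsf P_w$, and use the same $t$ for all permutations $w'$ of $w$. Then
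$$\mathrm{KL}(\mathsf P_w,\mathsf P_{w'})\le\sum_s(\lambda_s-\lambda_s')^2\le C\|w-w'\|^2.\tag{18}$$

Suppose that $r_2\le c_2r_1$ for a small $c_2\le1/4$. Because $r_1\le p/n\le a$, this forces $a^2\le c_2\log(ep/k)/n$. Let $\delta^2=c'\log(ep/k)/n$ for a small $c'\le1$. The inequality $k\log(ep/k)\le na$ then gives $k\delta\le\sqrt{c_2}\le1/2$.

If $p\ge6$, let $m=\min\{k-2,\lfloor(p-2)/4\rfloor\}\ge k/9$. By Lemma 4.10 of Massart (2007), there is a family $\Theta$ of $m$-subsets of $\{3,\dots,p\}$ with pairwise symmetric differences larger than $m/2$ and $\log|\Theta|\ge0.233\,m\log\{(p-2)/m\}$. For each subset, put weight $\delta$ on its elements and weight $(1-m\delta)/2$ on each of candidates 1 and 2. If $p\le5$, use instead the two vectors $(1/2\pm\delta,1/2\mp\delta,0,\dots,0)$.

In either case the squared separation is at least $cc'r_1$. For small $c'$, (18) makes the $n$-sample divergences at most half the logarithm of the number of hypotheses. Birgé's version of Fano's inequality (Massart, 2007, Corollary 2.18) then shows that every test errs with probability at least $1/(2e+1)$ under some hypothesis. So $\sup E\|\tilde w-w^*\|^2\ge cr_1$, with $c$ independent of $c_2$. By (13), $\|w^0-w^*\|^2\le Cc_2r_1$. Taking $c_2$ small proves the same bound for $w^0$.

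*Step 3: candidates with equal population weights but different leverage.* Let $k'$ be the largest even integer not exceeding $\min(k,c_3/a)$, where $c_3$ is a small constant chosen in Step 5. For small $c_1$ we have $k'\ge2$. Set $\lambda_s=1$ for $s\le k'$ and $\lambda_s=\lambda'$ otherwise, with $\lambda'$ a small constant.

Choose an even density $g_1$ such that
$$c\le g_1\le3,\qquad\int\zeta(\cdot\,;1)g_1=\int\zeta(\cdot\,;1)g_0,$$
with $c$ free of $\epsilon$. To do so, note that the values of $\zeta(\cdot\,;1)$ on $I_\epsilon$ exceed those on $\{|x|\le1/2\}$, and fall below those on $\{|x|\ge5/6\}$, by a fixed margin. Put a small fixed mass on the uniform law on $[-1,1]$. Divide the rest between the uniform laws on these two sets by the intermediate value theorem.

Let $g_{(s)}=g_1$ for odd $s$ and $g_{(s)}=g_0$ for even $s$. Set $\Pr(L=1)=\alpha_0=\epsilon/40$, so that $\alpha_0g_{(s)}\le\nu/(2e)$. Given $L=1$, let $X_s$ have density $g_{(s)}$ whatever the value of $Y$. Given $L=0$ and $Y$, let it have density
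$$\{\nu_{\lambda_s1(Y=1)}-\alpha_0g_{(s)}\}/(1-\alpha_0).$$
The resulting law $\mathsf P_0$ belongs to the family of Step 1.

By the choice of $g_1$, both $\bar\zeta_s$ and $v_s=v\ge c$ are the same for all $s\le k'$. At the uniform weights on these candidates, (17) equals $-v(1-1/k')\le-v/2$ for $s\le k'$. For $s>k'$, it is at most $C\lambda'$ in absolute value. Choose $\lambda'$ so that $C\lambda'\le v/4$. Then $w^*$ is uniform on $\{1,\dots,k'\}$, and the optimality inequalities for the other coordinates are strict. Also, by polarization of (16),
$$(Gu)_s-(Gu)_t=|\mathbf d|^2v(u_s-u_t)\qquad\Big(s,t\le k',\ \sum_iu_i=0\Big).\tag{19}$$

Define $\rho(X)=\Pr(L=1\mid X)$ and the leverage $\ell_s(X)=\operatorname{tr}(H_s^{-1}\Phi_s^TV_s\Phi_s)\ge0$. Then $E\ell_s=(J-1)pK$. In the rest of this step, constants are free of $\epsilon$. Applying the argument for (15) conditionally on $L=1$ gives
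$$E\rho\ell_s=\alpha_0E(\ell_s\mid L=1)\asymp\epsilon p\operatorname{tr}\{\Gamma(\nu)^{-1}\Gamma(g_{(s)})\}.$$
For even $s$, $g_0\le2\nu$, so $E\rho^2\ell_s\le E\rho\ell_s\le C\epsilon pK$.

For odd $s$, we claim that there are at least $cK$ orthonormal vectors $x$ with $x^T\Gamma(\nu)x\le C\epsilon/K$. If $K\ge8q$, at most $2\{\epsilon(N+1)+q+1\}\le K/2$ B-splines meet $I_\epsilon$, and we take the coordinate vectors of the others. If $K<8q$, take one unit vector $x$ with $B(\pm2/3)^Tx=0$, which exists because $K\ge3$. Its spline is $C$-Lipschitz, and hence at most $C\epsilon$ in absolute value on $I_\epsilon$. This proves the claim.

It follows that $\operatorname{tr}\Gamma(\nu)^{-1}\ge cK^2/\epsilon$. Since $\Gamma(g_1)\succeq cI/K$, we get $E\rho\ell_s\ge cpK$. By Cauchy–Schwarz, $E\rho^2\ell_s\ge(E\rho\ell_s)^2/E\ell_s\ge cpK$. We now fix $\epsilon$ small enough that
$$E\rho^2\ell_s-E\rho^2\ell_t\ge cpK\qquad(s\text{ odd},\ t\text{ even}).\tag{20}$$

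*Step 4: the effect of hidden labels.* Let $\pi_0$ be the class probabilities under $\mathsf P_0$. Its entries are at least $\rho/J$. Let $\xi$ be uniform on $\{1,\dots,J\}$ and independent of $X$, and put
$$\omega=\rho(X)(\mathbf e_\xi-\mathbf 1/J),$$
where $\mathbf e_j$ is the $j$th coordinate vector. Draw $Y$ from the probability vector $\pi_0+\omega$. Then $(X,Y)$ still has law $\mathsf P_0$.

Let $R_0$ be the risk under $\mathsf P_0$, and let $R_1(w)=nE\,\mathbb P_n|\pi_0+\omega-\hat f_w|^2$. Up to a constant,
$$R_1(w)/n=R_0(w)/n-2w^T\tau,\qquad\tau_s=E\,\mathbb P_n\omega^T(\hat f_s-f_s).$$
We show that, for $\theta$ as in Lemma 2,
$$|\tau_s-(nJ)^{-1}E\rho^2\ell_s|\le C\theta a.\tag{21}$$

Suppress $s$. Put $S'=\mathbb P_n\Phi^TV\omega$ and $W=\sum_j\omega_j\nabla^2\sigma_j(\Phi\gamma^*)$. Both $\omega$ and $W$ are bounded and have mean zero given $X$. Lemma 1 applies to the independent triples $(X,Y,\xi)$. So we may add to $\mathcal E$ the requirement that $K\|\mathbb P_n\Psi_m^TW\Psi_m\|\le\theta$ for all $(s,m)$.

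Taylor's theorem gives $|\omega^T\operatorname{rem}(\eta)-\frac12\eta^TW\eta|\le C|\eta|\phi(|\eta|)$. By (5), (6) and Cauchy–Schwarz, on $\mathcal E$,
$$|\mathbb P_n\omega^T(\hat f-f)-S'^TH^{-1}S|\le C\theta K^2(\|S\|_{(2)}^2+\|S'\|_{(2)}^2).$$
The right side has mean at most $C\theta a$ by Lemma 1. The left side has a bounded second moment, so $\mathcal E^c$ contributes at most $Cn^{-3}\le C\theta a$ for small $c_1$.

Finally, $E\{(\mathbf y-f)\omega^T\mid X\}=\rho^2(I-\mathbf 1\mathbf 1^T/J)/J$ and $V\mathbf 1=0$. Independence across observations gives $ES'^TH^{-1}S=(nJ)^{-1}E\rho^2\ell$, which proves (21). Fixing $\theta$ small and using (20), we obtain
$$\max_s|\tau_s|\le Ca,\qquad\tau_s-\tau_t\ge c_4a\quad(s\text{ odd},\ t\text{ even}).\tag{22}$$

*Step 5: separation of the minimizers.* Let $w^0$ and $w^1$ minimize $R_0$ and $R_1$, and put $u=w^1-w^0$. By (22), the proof of (13) applies to both, so $\|w^i-w^*\|^2\le Ca$ for $i=0,1$. Hence $\|u\|_1\le C\sqrt{k'a}\le C\sqrt{c_3}$.

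Moreover, each $w^i$ vanishes on at most $Ck'^2a\le Cc_3k'$ of the first $k'$ coordinates. For small $c_3$, at least $k'/4$ of the pairs $(s,s+1)$, with $s<k'$ odd, therefore have positive entries in both vectors. For such a pair, subtracting the first-order conditions gives
$$\{(E\hat G)u\}_s-\{(E\hat G)u\}_{s+1}=\tau_s-\tau_{s+1}.$$
By (12), (19) and (22),
$$C|u_s-u_{s+1}|\ge c_4a-Ca\|u\|_1\ge c_4a/2$$
once $c_3$ is small. Summing over these pairs, we find
$$\|w^1-w^0\|^2\ge ck'a^2\ge cr_2=:\delta_0^2.\tag{23}$$

*Step 6: indistinguishable distributions.* Keep $n,p,K$ fixed and divide $[-1,1]$ into $M$ equal intervals. Assign them independent uniform labels $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$. Let $\mathsf P_{\boldsymbol\xi}$ have the same covariate law as $\mathsf P_0$, and class probabilities $\pi_0+\omega$ with $\xi$ replaced by the label of the interval containing $X_1$.

As $M\to\infty$, any fixed number of observations fall in distinct intervals with probability tending to one. Their labels are then independent, as in Step 4. This has three consequences.

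First, the mixture $E_{\boldsymbol\xi}\mathsf P_{\boldsymbol\xi}^n$ converges to $\mathsf P_0^n$ in total variation.

Second, each coefficient of the quadratic risk under $\mathsf P_{\boldsymbol\xi}$ converges in probability to the corresponding coefficient of $R_1$. Indeed, it is the expectation of a bounded function of $n$ covariate vectors and their labels. Its mean converges, and its variance tends to zero, as one sees by taking two independent samples. By compactness, $w^0(\mathsf P_{\boldsymbol\xi})$ approaches the set of minimizers of $R_1$.

Third, by the same argument, the expectation of any fixed bounded function of $(X,Y)$ converges to its value under $\mathsf P_0$. The equation defining $\gamma_s^*$ depends on the law of $Y$ only through $E\Phi_s^T\mathbf y$, and its Jacobian $H_s$ is nonsingular. So $\gamma_s^*$, $H_s$, $G$ and $b$ converge. Condition 1 is unchanged, and Conditions 2 and 3 persist. The strict inequalities in Step 3 keep $w^*$ supported on $\{1,\dots,k'\}$.

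Thus, with probability tending to one, $\mathsf P_{\boldsymbol\xi}\in\mathcal P_k(A,\kappa)$ and $\|w^0(\mathsf P_{\boldsymbol\xi})-w^0(\mathsf P_0)\|\ge2\delta_0/3$, by (23).

Given an estimator, let $\mathcal A=\{\|\tilde w-w^0(\mathsf P_0)\|<\delta_0/3\}$. Either $\mathsf P_0^n(\mathcal A^c)\ge1/2$, or, for large $M$, one of these admissible $\boldsymbol\xi$ has $\mathsf P_{\boldsymbol\xi}^n(\mathcal A)\ge1/4$. In both cases the maximal mean squared error is at least $\delta_0^2/36$, which is a constant multiple of $r_2$. ∎

### A.4 Proof of Theorem 3

For $l\ne j$, put $t_l=(1+e^{\mu_l-\mu_j})^{-1}$. Then
$$\sigma_j(\mu)=\Big\{1+\sum_{l\ne j}(t_l^{-1}-1)\Big\}^{-1},$$
and its partial derivatives $\sigma_j^2/t_l^2$ lie in $[0,1]$. With $\mu=\Phi_s\gamma$, each $t_l$ is a monotone transform of a linear class of dimension at most $(J-1)pK$. The bounded class $\{(\mathbf y-\pi)^T\sigma(\Phi_s\gamma)\}_\gamma$ therefore has uniform $L^2$ covering numbers at most $(C/\eta)^{CpK}$ for $0<\eta<1$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).

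Its members have mean zero. Theorem 2.14.1 of the same book bounds the $L^2$ norm of the supremum of the empirical process by the uniform entropy integral. Hence $\Xi_s'=\mathbb P_n(\mathbf y-\pi)^T\hat f_s$ satisfies $E\Xi_s'^2\le CpK/n$, and $\|\Xi'\|=O_p(p\sqrt{K/n})$.

With $u=\hat w-w^0$, optimality of $\hat w$ gives
$$u^T\hat Gu\le u^T\Xi'+(u^T\hat Gu)^{1/2}(\mathbb P_n|\pi-\hat f_{w^0}|^2)^{1/2}.$$
On the event $\lambda_{\min}(\hat G)\ge c$, it follows that
$$\|u\|\le\|\Xi'\|/c+(\mathbb P_n|\pi-\hat f_{w^0}|^2/c)^{1/2}.$$
Since $E\,\mathbb P_n|\pi-\hat f_{w^0}|^2=\psi_n/n$, Markov's inequality completes the proof. ∎

## References

Antos, A., Devroye, L., and Györfi, L. (1999). Lower bounds for Bayes error estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21, 643–645.

Barber, R.F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 3487–3524.

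Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, 46, 30–59.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cattaneo, M.D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies*, 86, 1095–1122.

de Boor, C. (2001). *A Practical Guide to Splines*. Springer.

Demko, S., Moss, W.F., and Smith, P.W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *Journal of the American Statistical Association*, 99, 619–632.

Fang, F., Li, J., and Xia, X. (2022). Semiparametric model averaging prediction for dichotomous response. *Journal of Econometrics*, 229, 219–245.

Hansen, B.E. (2007). Least squares model averaging. *Econometrica*, 75, 1175–1189.

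Huang, J.Z. (2003). Local asymptotics for polynomial spline regression. *The Annals of Statistics*, 31, 1600–1635.

Li, J., Lv, J., Wan, A.T.K., and Liao, J. (2022). AdaBoost semiparametric model averaging prediction for multiple categories. *Journal of the American Statistical Association*, 117, 495–509.

Liao, J., Zong, X., Zhang, X., and Zou, G. (2019). Model averaging based on leave-subject-out cross-validation for vector autoregressions. *Journal of Econometrics*, 209, 35–60.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Newey, W.K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, 62, 1349–1382.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Tsybakov, A.B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

van der Vaart, A.W., and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

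Wainwright, M.J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Wan, Z., Fang, F., and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Yu, D., Li, W., and Zhang, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Yu, D., Zhang, X., and Liang, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. *Journal of the American Statistical Association*, doi:10.1080/01621459.2025.2487215.

Zhang, X., Yu, D., Zou, G., and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association*, 111, 1775–1790.
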